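# Approximately Counting Exact Matchings and the Terms of a Signed Permanent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulated annealing for the permanent estimates the values of a generating polynomial of perfect matchings. We show how to estimate its individual coefficients, without assuming that they contribute noticeably at any temperature. This gives a fully polynomial randomized approximation scheme (FPRAS) for every hit number of every board. More generally, we approximately count the perfect matchings with exactly $k$ red edges in any red-blue bipartite graph of bounded bipartite independence number. For almost all bipartite graphs the running time is quasi-polynomial, whatever the coloring. For arbitrary non-negative matrices we give an FPRAS under a parity constraint. Hence the positive terms and the negative terms of any rational permanent can each be approximated, although approximating their difference is #P-hard.

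## 1 Introduction

Let $G$ be a bipartite graph with $n$ vertices on each side, whose edges are colored red and blue. Let $p_k$ be the number of perfect matchings with exactly $k$ red edges, and let

$$Z(x)=\sum_{k=0}^n p_kx^k. \tag{1}$$

For $x>0$ this is the permanent of a non-negative matrix, so the algorithm of Jerrum, Sinclair and Vigoda [10] approximates it. Bezáková, Štefankovič, Vazirani and Vigoda [1] reduced the running time for the permanent to $\tilde O(n^7)$, and Chen, Guo, Vigoda and Yang [2] recently reached $\tilde O(n^3)$.

The cooling schedule for the permanent in [1] rests on a study of (1) for the complete bipartite graph, with the edges of the input in one color and its non-edges in the other. In this case $p_k$ counts the permutations that meet a given set of positions exactly $k$ times. These are the *hit numbers* of rook theory [12]. They include every 0/1 permanent, as the case $k=n$.

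Approximate values of $Z$ do not determine its coefficients. A sample at activity $x$ has $k$ red edges with probability

$$\frac{p_kx^k}{Z(x)}\le \frac{p_k}{2\sqrt{p_{k-1}p_{k+1}}}.$$

Thus a coefficient far below the geometric mean of its neighbors is missed at every temperature. The usual way to recover all coefficients from samples relies on log-concavity [9, 7]. Hit numbers need not even be unimodal: if the red edges form two disjoint complete bipartite graphs covering all vertices, then every second one is zero.

Our first result approximates all of the coefficients. Call $G$ *$t$-joined* if there is an edge between any $t$ vertices on one side and any $t$ vertices on the other. Equivalently, its bipartite independence number is less than $t$. The complete bipartite graph is $1$-joined.

**Theorem 1.** *There is a randomized algorithm which, given a red-blue $t$-joined bipartite graph, an integer $k$ and $\epsilon>0$, approximates $p_k$ within a factor $1\pm\epsilon$ with probability at least $3/4$, in time $n^{O(t^4)}\mathrm{poly}(1/\epsilon)$. In particular, there is an FPRAS for the hit numbers of an arbitrary board.*

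By a union bound, a random bipartite graph with edge probability $q$ is $\lceil 3q^{-1}\ln n\rceil$-joined with probability at least $1-1/n$. So for almost all bipartite graphs the algorithm takes quasi-polynomial time, simultaneously for all colorings and all $k$.

Deciding whether $p_k>0$ is the exact matching problem of Papadimitriou and Yannakakis [16]. It has a randomized algebraic algorithm [15], and Du [3] has announced a deterministic algorithm for bipartite graphs. Combinatorial decision algorithms are known for complete graphs [14], for bounded independence number [5], and, in quasi-polynomial time, for random graphs [4]. We know of no earlier FPRAS for the counting problem, even on complete bipartite graphs.

Our second result makes no assumption on the graph or the weights. Congruence modulo $0$ means equality.

**Theorem 2.** *There is an FPRAS whose input is a non-negative rational $n\times n$ matrix $(a_{ij})$, an integer matrix $(\ell_{ij})$, and integers $h$ and $m\ge0$, all in binary, and which approximates*

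$$\sum_{\sigma:\ \sum_i\ell_{i,\sigma(i)}\not\equiv h \ (\mathrm{mod}\ m)}\ \prod_{i=1}^n a_{i,\sigma(i)}.$$

*In particular, for every rational matrix there is an FPRAS for the sum of the positive terms of its permanent, and one for the absolute value of the sum of the negative terms.*

For the last statement, take absolute values, set $m=2$, and label the negative entries $1$ and the others $0$. The permanent itself is the difference of the two quantities, and approximating it would compute 0/1 permanents exactly [10]. Direct sampling estimates the larger quantity, but the smaller one can be an exponentially small fraction of the total. The decision problem with a parity constraint is treated in [6].

Both algorithms cover the set to be counted by events that can be sampled with the ordinary permanent algorithm. The work lies in showing that every element belongs to an event whose weight is at most a polynomial multiple of the answer. For Theorem 1 the events fix a few edges and a temperature. For Theorem 2 they say that two given edges lie on one alternating cycle, and we sample them by turning an injection from [1, Lemma 9] into an exact identity.

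Section 2 gives the algorithm for Theorem 1 and states the covering theorem behind it. Section 3 shows that there are many matchings with $k$ red edges and few holes, and Section 4 closes the holes. Theorem 2 is proved in Section 5. Section 6 lists what remains open.

## 2 Exact Matching Algorithm

### 2.1 Preliminaries

We call the two sides of $G$ *rows* and *columns*, and assume $n\ge2$ and $\epsilon\le1$. A *hole* of a matching is an unmatched vertex, and a *near-perfect* matching has one hole on each side. Let $r(M)$ be the number of red edges of $M$. Given edge activities $\lambda$, put $\lambda(M)=\prod_{e\in M}\lambda(e)$, and let $\lambda(S)$ be the sum over a set $S$ of matchings. We write $+$ for the union of multisets and $\oplus$ for symmetric difference.

We use one external result. Its second part follows from the first by self-reducibility [11].

**Theorem 3 ([10]).** *Let a bipartite graph have positive rational activities and a non-empty set $\mathcal P$ of perfect matchings. In time polynomial in the input length, $1/\epsilon$ and $1/\delta$, one can approximate $\lambda(\mathcal P)$ within a factor $1\pm\epsilon$ with probability $1-\delta$. One can also sample within variation distance $\delta$ of the distribution $\lambda(M)/\lambda(\mathcal P)$.*

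### 2.2 Reduction from Counting to Covering

The following estimator is a form of those of Karp, Luby and Madras [13] and Veach and Guibas [18]. Let $S$ be a finite set with positive weights $w$, and let $S_1,\dots,S_N\subseteq S$. For each $j$ we are given a random experiment and a number $U_j>0$. The experiment returns each $\omega\in S_j$ with probability $w(\omega)/U_j$, and otherwise returns something outside $S$. We assume that membership in $S$ and in $S_j$ is easy to test.

**Lemma 4.** *Suppose that every $\omega\in S$ lies in some $S_j$ with $U_j\le B\,w(S)$. Given each $U_j$ within a factor $1\pm\epsilon/3$, we can approximate $w(S)$ within a factor $1\pm\epsilon$, with probability $9/10$, from $O(BN/\epsilon^2)$ experiments.*

*Proof.* Choose $j$ uniformly and let $\omega$ be the outcome of experiment $j$. Set $X=0$ if $\omega\notin S$, and otherwise set

$$X=N\Big/\sum_{i:\ \omega\in S_i}U_i^{-1}.$$

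Each $\omega\in S$ appears with probability $w(\omega)/X(\omega)$, so $\mathbf E(X)=w(S)$. The hypothesis gives $0\le X\le BN\,w(S)$, and hence $\mathbf{Var}(X)\le BN\,w(S)^2$. By Chebyshev's inequality, the mean of $O(BN/\epsilon^2)$ copies is within a factor $1\pm\epsilon/3$ of $w(S)$ with probability $9/10$. Using the estimates of the $U_i$ changes each value of $X$ by a factor $1\pm\epsilon/3$. □

The estimator does not need to know which $U_j$ are small. In our applications Theorem 3 supplies the estimates and the experiments. We take $\delta$ to be $1/10$ divided by the total number of calls, so that the overall success probability exceeds $3/4$.

### 2.3 The Algorithm

Fix $k$. For a matching $Y$ and $x>0$, let

$$U_Y(x)=\sum_{M\supseteq Y}x^{\,r(M)-k},$$

where the sum is over perfect matchings of $G$. Put $s(1)=3$, and $s(t)=10^4t^4$ for $t\ge2$.

**Theorem 5.** *Let $G$ be $t$-joined, and let $M$ be a perfect matching with $r(M)=k$. There are $Y\subseteq M$ with $|Y|\le s(t)$, and $x\in[1/n!,\,n!]$, such that*

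$$U_Y(x)\le 32\,n^{9t}p_k .$$

We prove this in Section 4. It leads to the following algorithm.

> **Algorithm for approximating $p_k$:**
>
> 1. List all pairs $(Y,x)$, where $Y$ is a matching of at most $s(t)$ edges that extends to a perfect matching, and $x=(1+1/n)^i$ for an integer $|i|\le n^3$. If there are none, output $0$.
> 2. Estimate $U_Y(x)$ for each pair.
> 3. Let the experiment for $(Y,x)$ draw a perfect matching $M\supseteq Y$ with probability proportional to $x^{r(M)}$.
> 4. Output the estimate of Lemma 4.

*Proof of Theorem 1.* Let $S$ be the set of perfect matchings with $k$ red edges, each of weight $1$. The experiment for $(Y,x)$ returns each $M\in S$ containing $Y$ with probability $1/U_Y(x)$. Steps 2 and 3 are instances of Theorem 3 on the graph left after deleting the vertices of $Y$.

Every $x\in[1/n!,n!]$ is within a factor $1+1/n$ of a listed value. Rounding to that value changes $U_Y(x)$ by a factor less than $3$. So Theorem 5 gives the hypothesis of Lemma 4 with $B=96n^{9t}$. The list has $N=n^{O(s(t))}$ entries. If $p_k=0$, the output is always $0$. □

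## 3 Canonical Paths for Almost Exact Matchings

We first allow a few holes. Yuster [19] showed that giving up one edge makes the search problem easy, and the next lemma is a counting counterpart for $t$-joined graphs. Its proof uses the path encoding of Jerrum and Sinclair [9]. We unwind a matching with too few red edges into one with too many, and stop on the way. Since the activity may be exponentially large or small, it is essential to cut cycles only at edges of minimum activity.

**Lemma 6.** *Let $H$ be a red-blue $t$-joined bipartite graph with $n'\le n$ vertices on each side. Suppose $H$ has a perfect matching with $k$ red edges. Let $a_k$ be the number of matchings of $H$ with exactly $k$ red edges and at most $2t-1$ holes on each side. Then for some $x\in[1/n!,n!]$ the polynomial (1) of $H$ satisfies*

$$x^{-k}Z_H(x)\le16\,n^{8t}a_k.$$

*Proof.* Complete $H$ by adding every missing edge as an uncolored *virtual* edge. Give red edges activity $x$, blue edges activity $1$, and virtual edges activity $y=\min\{x,1\}$. Every edge has activity at least $y$. Let $\Omega_s$ be the set of perfect matchings with at most $s$ virtual edges, and let $T=\lambda(\Omega_{t-1})$. Then $T\ge Z_H(x)$.

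*Removing virtual edges.* Suppose a perfect matching contains $t$ virtual edges $(u_i,v_i)$. Some $(u_i,v_j)$ with $i\ne j$ is an edge of $H$. Replace $(u_i,v_i),(u_j,v_j)$ by $(u_i,v_j),(u_j,v_i)$. This lowers the number of virtual edges and does not lower the activity. Each matching is obtained in at most $\binom n2$ ways. Hence $\lambda(\Omega_{s+1})\le n^2\lambda(\Omega_s)$ for $s\ge t-1$, and

$$\lambda(\Omega_{2t-1})\le n^{2t}\,T. \tag{2}$$

*Choosing $x$.* Let $\pi_x$ be the distribution on $\Omega_{t-1}$ proportional to $\lambda$. Some matching with $r=k$ has activity $x^k$, and there are at most $n!$ matchings. So $\pi_x(r\le k)\ge1/2$ at $x=1/n!$, and $\pi_x(r\ge k)\ge1/2$ at $x=n!$. These two conditions define closed sets covering $[1/n!,n!]$. We can therefore fix an $x$ at which both hold.

Let $\mathcal A$ be the set of perfect and near-perfect matchings with exactly $k$ red edges and at most $2t-2$ virtual edges. Each has activity at most $x^k$. Deleting its virtual edges gives a matching counted by $a_k$, so

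$$|\mathcal A|\le(n^2+1)^{2t-2}a_k\le n^{6t-6}a_k.$$

It now suffices to prove

$$T\le16\,n^{2t+4}x^k|\mathcal A|. \tag{3}$$

This is immediate if $\pi_x(r=k)\ge1/4$. Assume from now on that $\pi_x(r<k)$ and $\pi_x(r>k)$ are both at least $1/4$.

*Marked edges.* If $x\le1$, mark the red edges and put $j=k+1$. If $x>1$, mark the edges that are not red and put $j=n'-k$. In both cases:

- every marked edge has activity $y$;
- a near-perfect matching with $j-1$ marked edges has exactly $k$ red edges;
- the pairs $(I,F)\in\Omega_{t-1}^2$ in which $I$ has fewer than $j$ marked edges and $F$ has at least $j$ satisfy $\sum\lambda(I)\lambda(F)\ge T^2/16$.

*The encoding.* Take such a pair, and order the cycles of $I\oplus F$ by their smallest vertices. Switch them one at a time in both matchings. Stop just before the first switch that would give the first matching at least $j$ marked edges. Let $(I',F')$ be the current pair and $C$ the next cycle. Choose a marked edge $e\in F'\cap C$.

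Walk once around $C$, starting just after $e$ and ending with $e$. Keep a counter, initially the number of marked edges of $I'$. Add one at each marked edge of $F'$, and subtract one at each marked edge of $I'$. The counter starts below $j$ and ends at $j$ or above. Let $e'$ be the edge at which it first reaches $j$. This is a marked edge of $F'$, possibly $e$ itself.

Let $A$ be the path traversed before $e'$. It begins and ends with edges of $I'$. Therefore $L=I'\oplus A$ is a near-perfect matching with $j-1$ marked edges. Its edges come from $I+F$, so $L\in\mathcal A$. Define a second matching $N$ as follows.

- If $e'=e$, let $N=F'\oplus C$. Then $I+F=L+N+e$.
- If $e'\ne e$, then $L'=(F'\oplus A)\setminus\{e,e'\}$ is near-perfect, and $I+F=L+L'+e+e'$. Let $N$ be $L'$ together with the edge joining its holes.

In both cases $N\in\Omega_{2t-1}$. Since $e$ and $e'$ have the minimum activity $y\le1$,

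$$\lambda(I)\lambda(F)\le y\,\lambda(L)\lambda(N)\le x^k\lambda(N). \tag{4}$$

The tuple $(L,N,e,e')$ determines $(I,F)$. When $e'\neq e$, the added edge of $N$ joins the two ends of $e,e'$ that are not holes of $L$. So in both cases we recover $I+F$, and $C$ is its cycle through $e$. The matching $I'$ agrees with $L$ outside $C$ and avoids $e$ on $C$. Switching back the cycles before $C$ gives $I$.

Summing (4) and applying (2),

$$T^2/16\le n^4x^k|\mathcal A|\,\lambda(\Omega_{2t-1})\le n^{2t+4}x^k|\mathcal A|\,T.$$

This is (3). □

## 4 Closing the Holes: Proof of Theorem 5

Closing holes may change the number of red edges. We choose $Y$ to contain short alternating cycles that can undo the change, and show that the changes they cannot undo never occur. Reserving such a structure in advance is the idea of the absorbing method [17]. Short alternating cycles also underlie the decision algorithms of [14, 5].

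Number the rows and columns so that $M=\{(i,i):i\in[n]\}$. Let $c(i,j)$ be $1$ for a red edge and $0$ for a blue edge, and give index $i$ the color of $(i,i)$. Let $D$ be the digraph on $[n]$ with an arc $i\to j$ for each edge $(i,j)$, $i\ne j$. The *label* of this arc is

$$\ell(i,j)=c(i,j)-c(i,i).$$

The label of a walk is the sum over its arcs. Directed cycles of $D$ correspond to $M$-alternating cycles, and switching a cycle changes $r$ by its label.

Exchanging the two colors replaces $k$ by $n-k$ and $x$ by $1/x$, and negates all labels. It leaves Theorem 5 unchanged. Also, if $Y$ contains all blue edges of $M$, then every perfect matching containing $Y$ has $r\le k$. In that case

$$U_Y(n!)\le p_k+1\le2p_k. \tag{5}$$

For any $Y\subseteq M$, let $H$ be $G$ with the vertices of $Y$ deleted. Let $\mathcal L_Y$ be the set of matchings of $H$ with exactly $k-r(Y)$ red edges and at most $2t-1$ holes on each side. Lemma 6, applied to $H$, gives an $x\in[1/n!,n!]$ with

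$$U_Y(x)\le16\,n^{8t}|\mathcal L_Y|. \tag{6}$$

It remains to choose $Y$ so that $|\mathcal L_Y|\le 2n\,p_k$. We begin with the simpler case $t=1$.

### 4.1 Complete Bipartite Graphs

If $k\in\{0,n\}$, use (5) with $Y=\emptyset$, exchanging colors if necessary. So assume that both colors occur in $M$. For $L\in\mathcal L_Y$, extend $L\cup Y$ to a perfect matching $\bar L$ by joining its holes, if it has any. Then $r(\bar L)\in\{k,k+1\}$.

Suppose first that $D$ has a cycle of length at most $3$ with label $\pm1$. We may assume that the label is $-1$. Let $Y$ consist of the edges of $M$ on this cycle. If $r(\bar L)=k+1$, switch the cycle in $\bar L$. The result always has $k$ red edges.

Now suppose there is no such cycle. A cycle of length $2$ has label in $[-2,2]$, so its label is even. Thus $\ell(i,j)\equiv\ell(j,i)\pmod2$. A triangle with indices of both colors also has label in $[-2,2]$, so it is even as well. The label of a monochromatic triangle is, modulo $2$, the sum of the labels of three triangles through an index of the other color. Hence all triangles, and so all cycles, have even label. Take $Y=\emptyset$. Every perfect matching has $r\equiv k\pmod 2$, and therefore $r(\bar L)=k$.

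In either case we have mapped $\mathcal L_Y$ to the perfect matchings with $k$ red edges, with at most $n+1$ preimages each. By (6), this proves Theorem 5 for $t=1$.

### 4.2 Choosing the Fixed Edges

Let $t\ge2$. Call a directed cycle *short* if its length is at most $12t$. Its label then lies in $[-12t,12t]$.

Choose a maximal family $\mathcal F$ of vertex-disjoint short cycles containing at most $30t^2$ cycles of each label. Its vertex set $X$ satisfies

$$|X|\le(24t+1)\cdot30t^2\cdot12t\le9000t^4.$$

Let $\Lambda$ be the set of labels of short cycles of $D-X$. By maximality, each label in $\Lambda$ occurs $30t^2$ times in $\mathcal F$. After exchanging colors if necessary, either $\Lambda$ has elements of both signs, or it has no positive element.

If fewer than $6t^2$ blue indices lie outside $X$, let $Y$ be the set of blue edges of $M$ and use (5). Otherwise, choose $2t-1$ disjoint groups of $3t$ blue indices outside $X$.

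The subgraph of $D$ induced by each group has a strong component with at least $t$ vertices. If not, order its components topologically and take the shortest prefix with at least $t$ vertices. At least $t$ vertices remain, and no arc leads from them to the prefix. This is impossible in a $t$-joined graph.

Take one such component from each group. Call them $K_1,\dots,K_{2t-1}$, and let $K$ be their union. There is an arc from each of them to each other one, so all distances in $D[K]$ are at most $6t-1$.

Let $W$ be the set of indices outside $X\cup K$ that have an arc to every $K_i$ and an arc from every $K_i$. Since $G$ is $t$-joined, each $K_i$ excludes at most $2(t-1)$ indices. Set

$$Y=\{(i,i):i\notin W\}.$$

Then $|Y|\le9000t^4+6t^2+4t^2\le s(t)$.

**Lemma 7.** *Let $b$ be the total label of a collection of cycles in $D[W\cup K]$, and suppose $0\le b\le6t^2$. Then some subfamily of $\mathcal F$ has total label $-b$.*

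*Proof.* We first show that $-b$ is a sum, possibly empty, of elements of $\Lambda$. In each of the two cases below we find an integer $g\ge0$ and a function $\varphi$ such that

$$\ell(i,j)\equiv\varphi(j)-\varphi(i)\pmod g\qquad\text{for every arc of }D[W\cup K]. \tag{7}$$

This implies that $b$ is a multiple of $g$.

*Case 1: $\Lambda$ has both signs.* Let $g=\gcd\Lambda$. The sums of elements of $\Lambda$ are exactly the multiples of $g$. Fix $z\in K_1$. Let $\varphi(i)$ and $\psi(i)$ be the labels of fixed shortest paths from $z$ to $i$ and from $i$ to $z$ in $D[W\cup K]$. These paths have length at most $6t-1$. A closed walk of length at most $12t$ in $D-X$ splits into short cycles, so its label is a multiple of $g$. Hence

$$\varphi(j)+\psi(j)\equiv0\quad\text{and}\quad\varphi(i)+\ell(i,j)+\psi(j)\equiv0\pmod g,$$

which gives (7).

*Case 2: $\Lambda$ has no positive element.* All indices of $K$ are blue, so the arcs of $D[K]$ have non-negative labels. Each lies on a short cycle of $D[K]$. Therefore all of these arcs have label $0$.

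Consider the walks $a\to i\to a'$ and $a\to i\to j\to a'$, where $a,a'\in K$ and $i,j\in W$. Each closes up inside $K$ to a short cycle with the same label. That cycle has at most two red indices, so the label belongs to $\Lambda\cap\{0,-1,-2\}$. Let $g\in\{0,1,2\}$ be the greatest common divisor of the labels of these walks. If $g\ne0$, then $-g\in\Lambda$.

Put $\varphi=0$ on $K$. For $i\in W$, let $\varphi(i)$ be the label of one fixed arc from $K$ to $i$. The walks of length two show that, modulo $g$, every arc from $i$ to $K$ has label $-\varphi(i)$, and then that every arc from $K$ to $i$ has label $\varphi(i)$. The walks of length three now give (7) for arcs inside $W$. Since $b\ge0$, either $b=0$ or $-b$ is a sum of copies of $-g$.

Finally, write $-b$ as a sum of as few elements of $\Lambda$ as possible. Order the terms by taking a negative term when the partial sum exceeds $-b$, and a positive term when it is below $-b$. The partial sums stay in $[-b-12t,\,12t]$, and they are distinct by minimality. So there are at most $b+24t\le30t^2$ terms. The family $\mathcal F$ has enough cycles of each label to supply them. □

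### 4.3 The Injection

Let $L\in\mathcal L_Y$. Pair its holes as $(u_1,v_1),\dots,(u_d,v_d)$, where the $u_i$ are rows, the $v_i$ are columns, and $d\le2t-1$. For each $i$, choose a path $a_1\to\dots\to a_q$ in $D[K_i]$ such that $u_i\to a_1$ and $a_q\to v_i$ are arcs. In $L\cup Y$, replace the blue edges $(a_1,a_1),\dots,(a_q,a_q)$ by

$$(u_i,a_1),\ (a_1,a_2),\ \dots,\ (a_q,v_i).$$

This gives a perfect matching $M'$ of $G$. We removed only blue edges and added at most $(2t-1)(3t+1)\le6t^2$ edges. So $r(M')=k+b$ with $0\le b\le6t^2$.

The matchings $M'$ and $M$ agree outside $W\cup K$. Hence $b$ is the total label of a collection of cycles in $D[W\cup K]$. The cycles supplied by Lemma 7 lie in $X$, so they are still alternating in $M'$. Switching them gives a perfect matching $M''$ with exactly $k$ red edges.

The edges of $M''$ with both ends indexed by $W$ are precisely the edges of $L$. Thus $L\mapsto M''$ is one-to-one, and $|\mathcal L_Y|\le p_k$. With (6), this proves Theorem 5. □

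## 5 Non-negative Matrices: Proof of Theorem 2

Let $G$ now be the graph of the positive entries, with activities $\lambda(i,j)=a_{ij}$ and labels $\ell(i,j)=\ell_{ij}\in\mathbb Z/m\mathbb Z$. The label $\ell(M)$ of a matching is the sum over its edges. Let $P=\lambda(\mathcal P)$, which we may assume is positive. We wish to approximate

$$Q=\lambda(\{M\in\mathcal P:\ell(M)\ne h\}).$$

Write $\mathcal N(u,v)$ for the near-perfect matchings with holes at row $u$ and column $v$. Give a pair $(M,M')\in\mathcal P^2$ the weight $w(M,M')=\lambda(M)\lambda(M')$. For distinct edges $e,e'$, possibly adjacent, let $\mathcal E(e,e')$ be the set of pairs for which $e$ and $e'$ lie on the same cycle of $M\oplus M'$.

The next lemma is the equality underlying the first inequality of [1, Lemmas 9 and 10]. It lets us sample from $\mathcal E(e,e')$ however rare this event is.

**Lemma 8.** *For distinct edges $e=(u,v)$ and $e'=(u',v')$,*

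$$w(\mathcal E(e,e'))=2\,\lambda(e)\lambda(e')\,\lambda(\mathcal N(u,v'))\,\lambda(\mathcal N(u',v)).$$

*Suppose this is positive. Draw $L\in\mathcal N(u,v')$ and $L'\in\mathcal N(u',v)$ independently, in proportion to their activities. Then choose $(M,M')$ uniformly subject to $M+M'=L+L'+e+e'$. The result is distributed on $\mathcal E(e,e')$ in proportion to $w$.*

*Proof.* The multigraph $L+L'+e+e'$ is $2$-regular. Fix any $2$-regular multigraph $J$ on the edges of $G$ containing $e$ and $e'$. It consists of doubled edges and some number $\kappa$ of longer cycles, and it equals $M+M'$ for exactly $2^\kappa$ ordered pairs.

We count the pairs $(L,L')$ that produce $J$. Removing one copy each of $e$ and $e'$ creates two paths with ends $u,v,u',v'$, where a path may be a single vertex. Their edges must alternate between $L$ and $L'$. An edge at $u$ or $v'$ must belong to $L'$, and an edge at $u'$ or $v$ must belong to $L$.

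If $e$ and $e'$ lie in different components of $J$, one path joins $u$ to $v$ and has odd length. Its end edges belong to the same matching, so no pair exists.

If they lie on one cycle, there are two possibilities. Either the paths join $u$ to $v'$ and $u'$ to $v$, and have odd length, or they join $u$ to $u'$ and $v$ to $v'$, and have even length. In both cases each path has exactly one valid assignment. Every other cycle has two, so there are $2^{\kappa-1}$ pairs.

Since $\lambda(M)\lambda(M')=\lambda(e)\lambda(e')\lambda(L)\lambda(L')$, summing over $J$ gives the identity. The procedure returns a given $(M,M')\in\mathcal E(e,e')$ with probability proportional to $2^{\kappa-1}w(M,M')\,2^{-\kappa}=w(M,M')/2$. □

Call a cycle *unbalanced* if its two perfect matchings have different labels. We now show that every unbalanced cycle contains two edges for which $\mathcal E(e,e')$ is almost as rare as the event $\ell(M)\ne h$. This is an analogue, at positive temperature, of Horton's description of minimum cycle bases by pairs of shortest paths [8].

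**Lemma 9.** *Every unbalanced cycle $C$ of $G$ has distinct edges $e,e'$ with $w(\mathcal E(e,e'))\le4n\,QP$.*

*Proof.* Fix $e=(u,v)\in C$, and suppose that $w(\mathcal E(e,e'))>4nQP$ for every other edge $e'$ of $C$. By Lemma 8, the sets $\mathcal N(u,v')$ and $\mathcal N(u',v)$ are non-empty for all columns $v'$ and rows $u'$ of $C$. From each of these sets draw one matching, independently and in proportion to activity. Denote them by $L_{u,v'}$ and $L_{u',v}$. For every edge $e'=(u',v')$ of $C$, including $e$, consider the equation

$$\ell(L_{u,v'})+\ell(L_{u',v})+\ell(e)+\ell(e')=2h. \tag{8}$$

Let $e'\ne e$. By Lemma 8, the left side is distributed as $\ell(M)+\ell(M')$ for a random pair from $\mathcal E(e,e')$. It differs from $2h$ only if $\ell(M)\ne h$ or $\ell(M')\ne h$. Such pairs have total weight at most $2QP$. So (8) fails with probability less than $1/(2n)$.

Let $e'=e$. Then (8) holds whenever the perfect matching $L_{u,v}+e$ has label $h$. So it fails with probability at most $Q/P_e$, where $P_e$ is the total activity of the perfect matchings containing $e$. For any other edge $f$ of $C$ we have $4nQP<w(\mathcal E(e,f))\le2P_eP$. Again the failure probability is less than $1/(2n)$.

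There are at most $2n$ equations, so they all hold for some outcome. For that outcome, (8) writes the label of every edge of $C$ as a function of its row plus a function of its column. The two perfect matchings of $C$ cover the same rows and columns, and therefore have the same label. This is a contradiction. □

*Proof of Theorem 2.* Use Theorem 3 to estimate $P$, and to estimate $Q/P$ within additive error $1/10$. If the latter estimate is at least $1/2$, then $Q/P\ge2/5$. In this case $O(\epsilon^{-2})$ samples approximate $Q$.

Otherwise $P-Q\ge2P/5$, and direct sampling approximates $P-Q$. It is then enough to approximate the weight $Q(P-Q)$ of

$$S=\{(M,M'):\ell(M)\ne h,\ \ell(M')=h\}.$$

Apply Lemma 4 to the sets $S\cap\mathcal E(e,e')$, over the at most $n^4$ pairs for which $\mathcal E(e,e')$ is non-empty. The normalizing numbers are $w(\mathcal E(e,e'))$. Lemma 8 and Theorem 3 provide their estimates and the experiments. If there is no such pair, then $S$ is empty and we output $0$.

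If $(M,M')\in S$, then $\ell(M)\ne\ell(M')$, so $M\oplus M'$ contains an unbalanced cycle. By Lemma 9, the pair lies in some $\mathcal E(e,e')$ of weight at most

$$4nQP\le10n\,w(S).$$

Thus Lemma 4 applies with $B=10n$, and $O(n^5\epsilon^{-2})$ experiments suffice. We compute each of the constantly many estimates to accuracy a small multiple of $\epsilon$, and amplify its success probability by taking medians. □

## 6 Discussion

Our results do not settle approximate counting of exact matchings in arbitrary bipartite graphs. The proof of Theorem 1 uses the $t$-joined hypothesis both to bound the weight of matchings with virtual edges and to close holes. It would already be interesting to replace the quasi-polynomial bound for random graphs by a polynomial one. We have not tried to optimize the exponents.

Theorem 2 counts the complement of a residue class, which is itself a single class when $m=2$. For $m=3$, the failure of (8) shows that some label differs from $h$, but does not say which label it is. We do not know how to approximate the rarest of the three classes in an arbitrary graph.

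Finally, Lemma 8 depends on bipartiteness, since in a general graph $L+L'+e+e'$ may contain two odd cycles. Extending Theorem 2 to general graphs would require a way to control these cycles.
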